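# Approximation schemes for multi-parametric knapsack and packing problems with sign-changing profits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Parametric optimization problems; Approximation algorithms; Packing problems; Upper bound theorem

## Abstract

We study 0–1 packing problems, such as knapsack and matching, in which the profits of the $n$ items are affine functions of a fixed number $K\ge 2$ of real parameters and may change sign. The task is to find a set of solutions that contains a near-optimal one for every parameter vector. The profits can have $\Theta(n^K)$ sign patterns, and the known general methods apply to only one pattern at a time.

Suppose that the coefficients are integers and that they and $1/\epsilon$ are polynomially bounded in $n$. We show that $n^{\lfloor K/2\rfloor+o(1)}\epsilon^{-K/2}$ solutions then suffice for a $(1-\epsilon)$-approximation of any packing problem. For small $\epsilon$, this is optimal up to a factor $n^{o(1)}$, and the exponent $\lfloor K/2\rfloor$ is optimal already for the knapsack problem. The construction works with any constant-factor approximation algorithm as a black box. For the knapsack problem, it yields a parametric FPTAS that outputs its packings in compressed form. With two or three parameters, polynomially bounded data, and fixed $\epsilon$, this FPTAS runs in time $\mathcal O(n^{1+\gamma})$ for any fixed $\gamma>0$.

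## 1. Introduction

A *0–1 packing problem* asks for a most profitable member of a family $X$ of subsets of $\{1,\dots,n\}$ that is closed under taking subsets. We identify subsets with their incidence vectors. In the 0–1 knapsack problem [1], $X$ consists of all $x$ with $\sum_i w_ix_i\le B$, where the weights $w_i$ and the capacity $B$ are positive integers. Matching, independent set, and matroid intersection are further examples.

In the *$K$-parametric* version, the profits depend on a vector $\lambda\in\mathbb R^K$, and the *optimal value function* is

$$
f(\lambda)=\max_{x\in X}\ \sum_{i=1}^n p_i(\lambda)\, x_i,
\qquad p_i(\lambda)=a_i+\sum_{j=1}^K\lambda_jb_{ij}.
$$

The coefficients $a_i,b_{ij}$ are integers of arbitrary sign with absolute value at most $C\ge1$. For $S\subseteq X$, let $f_S$ denote the same maximum taken over $S$. We call $S$ a *$\rho$-approximation set* if $f_S(\lambda)\ge\rho f(\lambda)$ for all $\lambda\in\mathbb R^K$. A *parametric FPTAS* computes a $(1-\epsilon)$-approximation set in time polynomial in the input size and $1/\epsilon$.

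Carstensen [2] showed that an exact description of $f$ can require exponentially many knapsack solutions even for $K=1$, and she asked how well $f$ can be approximated in polynomial time. Changing signs are the main difficulty, since a solution that is optimal at one point can have negative profit at a nearby point. We ask how many solutions these sign changes actually force.

### 1.1. Previous work

For one parameter, Giudici, Halffmann, Ruzika, and Thielen [3] gave a PTAS for the knapsack problem with arbitrary signs. For nonnegative coefficients and positive parameter values, they derived an FPTAS from the bicriteria problem. Holzhauser and Krumke [4] obtained a strongly polynomial FPTAS for arbitrary signs, which makes $\mathcal O(n^2/\epsilon)$ calls to a non-parametric FPTAS.

General methods that lift an approximation algorithm to the parametric setting are due to Bazgan et al. [5] for one parameter and to Helfrich et al. [6] for several. They are closely related to approximate convex Pareto curves [7] and assume nonnegative objectives. A survey is given in [8]. The most general result that we know of is due to Nemesch et al. [9]. It allows negative coefficients and polyhedral parameter sets, but every feasible solution must have nonnegative value at every admissible parameter vector. For a packing problem, this excludes sign changes. The same paper shows that, for $K\ge2$, a maximization problem with $f\ge0$ need not have approximation sets of polynomial size.

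For packing problems, some polynomial bound is nevertheless easy to obtain. One splits $\mathbb R^K$ along the hyperplanes $p_i=0$, deletes the negative items in each cell, and applies [9] there. This treats up to $\Theta(n^K)$ cells separately.

### 1.2. Our contribution

Fix $K\ge2$ and $\gamma>0$, and put $L:=\log(nC/\epsilon)$. We show that any constant-factor $\alpha$-approximation algorithm for a packing problem yields an $(\alpha-\epsilon)$-approximation set with

$$
\mathcal O\big(n^{\lfloor K/2\rfloor+\gamma}\,\epsilon^{-K/2}\,L^{K+2}\big)
$$

calls. For polynomially bounded coefficients, this halves the exponent of $n$, whatever the constraints are.

For the knapsack problem, we also reduce the total running time to $n^{\lfloor K/2\rfloor+\gamma}$ times a polynomial in $L$, $\log B$, and $1/\epsilon$. Here, the packings are output in a compressed form.

We complement these results by lower bounds for sufficiently small $\epsilon$. The knapsack problem needs $\Omega(n^{\lfloor K/2\rfloor})$ solutions with $C\le n^2$. A packing problem with one quadratic constraint needs $\Omega((n/\log(1/\epsilon))^{\lfloor K/2\rfloor}\epsilon^{-K/2})$ solutions with $C=\mathcal O(n^2/\epsilon^2)$. Thus, both exponents are optimal simultaneously for the class of packing problems. We also show that, for $K\ge3$, the dependence on $C$ cannot be removed.

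The main idea is to assign thresholds to the items so that the thresholds have small optimal value, while every profit vector of small optimal value exceeds only few of them. A sublevel set of $f$ then lies in the shallow part of a hyperplane arrangement, and it can be decomposed almost as economically as a polytope with $n$ facets.

Several of our tools are classical. The decomposition uses Clarkson's random sampling [10] in the manner of Matoušek's shallow cuttings [11], and its exponent comes from the upper bound theorem [12]. The rate $\epsilon^{-K/2}$ follows the idea of Dudley [13] and of Bronshteyn and Ivanov [14]. The computation of the thresholds resembles the estimation of edge strengths by Benczúr and Karger [15].

## 2. Obtaining small approximation sets

Throughout, $k:=\lfloor K/2\rfloor\ge1$, $n\ge2$, and logarithms are binary. Let ALG be an $\alpha$-approximation algorithm for nonnegative rational profits, where $\alpha\ge\alpha_0$ for a constant $\alpha_0>0$, and let $0<\epsilon<\alpha$. Hidden constants may depend on $K$, $\gamma$, and $\alpha_0$.

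We extend ALG to arbitrary profits by replacing negative profits with zero and removing these items from the result. We assume that all singletons are feasible, since the other items can be found with $n$ calls and deleted. For $y\in\mathbb R^n$, we write $\mathrm{OPT}(y):=\max_{x\in X}y^{\mathsf T}x$. This function is nonnegative, monotone, subadditive, and positively homogeneous.

We treat the $2^K$ orthants of $\mathbb R^K$ separately. Within one orthant, we substitute

$$
\theta=(1,|\lambda_1|,\dots,|\lambda_K|)/(1+\|\lambda\|_1)
$$

and divide all profits by $1+\|\lambda\|_1$, which preserves approximation ratios. Hence, we may assume that the parameter set is

$$
\Delta=\Big\{\theta\in\mathbb R^{K+1}_{\ge0}:\ \sum_j\theta_j=1\Big\}
$$

and that each $p_i$ is a linear form in $\theta$ with integer coefficients of absolute value at most $C$. All simplices below are closed and $K$-dimensional.

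We need three ingredients. The first is the following algorithm, which does not look at the profits at all.

**Algorithm 1.** Computing thresholds.

**Input:** A set $A$ of items and a positive integer $r$.

**Output:** A vector $t\in\mathbb R^n_{\ge0}$ with support $A$.

1. Set $J:=\lceil\log n\rceil$, $q:=2rJ$, $A_0:=A$, and $t:=0$
2. **for** $j=0,\dots,J$ **do**
3. &emsp;Set $W:=A_j$ and $A_{j+1}:=\emptyset$
4. &emsp;**while** ALG, with profit 1 on $W$ and 0 elsewhere, returns $x$ with $|x\cap W|>q2^j$ **do**
5. &emsp;&emsp;Move the items of $x\cap W$ from $W$ to $A_{j+1}$
6. &emsp;**end while**
7. &emsp;Set $t_i:=2^{-j}$ for all $i\in W$
8. **end for**
9. **return** $t$

**Proposition 2.** *Algorithm 1 calls ALG $\mathcal O(|A|+\log n)$ times, and its output has the following properties:*

*(a) $\mathrm{OPT}(t)=\mathcal O(r\log^2n)$.*

*(b) If $y\in\mathbb R^n$ and $\mathrm{OPT}(y)\le1$, then $y_i>t_i$ for at most $|A|/r$ items $i\in A$.*

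**Proof.** Round $j$ makes at most $1+|A|/(q2^j)$ calls, which gives the bound on their number. Since $q2^J\ge n$, we have $A_{J+1}=\emptyset$, so every item of $A$ receives a threshold.

When the while loop of round $j$ stops, no feasible set contains more than $q2^j/\alpha$ items of $W$. Thus, each round contributes at most $q/\alpha$ to $\mathrm{OPT}(t)$, which proves (a).

For (b), no item with $t_i=1$ has $y_i>t_i$, because singletons are feasible. Let $j\ge1$. The items with $t_i=2^{-j}$ lie in $A_j$, which is a disjoint union of at most $|A|/(q2^{j-1})$ feasible sets. Each of these sets contains at most $2^j$ items with $y_i>2^{-j}$, since those items form a feasible set themselves. Hence, at most $2|A|/q$ items have $y_i>t_i=2^{-j}$. Summing over $j=1,\dots,J$ proves (b). □

The second ingredient is a weak form of the shallow cutting lemma [11]. We include a proof that needs no general position assumption. It uses two known facts in fixed dimension $K$:

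- Given $m$ open halfspaces and a constant $r\ge2$, one can deterministically select $\mathcal O(r^2\log r)$ of them, using $\mathcal O(m)$ operations, so that the fraction of halfspaces containing any given point changes by at most $1/r$ [16].
- A $K$-dimensional polytope with $m$ facets can be triangulated into $\mathcal O(m^k)$ simplices using only its own vertices [10,12].

**Proposition 3.** *There is a constant $c$, depending only on $K$, such that the following holds for every sufficiently large constant $r$. Given a simplex $T$ and affine functions $h_i$, $i\in A$, where $A\neq\emptyset$, one can compute with $\mathcal O(|A|)$ arithmetic operations at most $c\,r^k\log r$ simplices in $T$ such that:*

*(a) Up to a set of measure zero, they cover all points of $T$ at which at most $|A|/r$ of the functions are positive.*

*(b) On each of them, all but at most $c|A|(\log r)/r$ of the functions are nonpositive everywhere.*

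**Proof.** Apply the first fact to the sets $\{h_i>0\}$ to obtain $A^*\subseteq A$. Define the *depth* of a point as the fraction of indices $i\in A^*$ for which $h_i$ is positive there. The points to be covered have depth at most $2/r$.

Draw $s:=\lfloor r/4\rfloor$ indices from $A^*$ independently and uniformly. Let $P$ be the polytope of all points of $T$ at which the drawn functions are nonpositive. A point of $T$ of depth at most $2/r$ lies in $P$ with probability at least $1/2$.

Every vertex of $P$ is the unique solution of $K$ of the $s+K+1$ defining inequalities, taken as equations. Fix $K$ positions in this list of inequalities and condition on the draws at these positions. If they define a point of depth greater than $\nu$, this point satisfies the remaining inequalities with probability at most $(1-\nu)^{s-K}$. Hence, $P$ has a vertex of depth greater than $\nu$ with probability at most

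$$
(s+K+1)^Ke^{-\nu(s-K)}.
$$

This is at most $1/4$ for a suitable $\nu=\mathcal O((\log r)/r)$. Call $P$ *good* if it has no such vertex.

For each point of $T$ of depth at most $2/r$, the polytope $P$ is good and contains the point with probability at least $1/4$. Membership in $P$ depends only on the signs of the $h_i$, $i\in A^*$, and there are $\mathcal O(|A^*|^K)$ sign patterns. We can therefore repeatedly choose a good polytope that covers a quarter of the remaining patterns of depth at most $2/r$. After $\mathcal O(\log r)$ steps, all of them are covered. Since $r$ is constant, exhaustive search finds these polytopes with a constant number of operations.

Discard the polytopes of dimension less than $K$ and triangulate the others by the second fact. This proves (a) and the bound on the number of simplices. An affine function that is positive somewhere on a simplex is positive at one of its vertices. For each of our simplices, this happens for at most $(K+1)(\nu+1/r)|A|$ of the functions, which proves (b). □

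The third ingredient handles a simplex on which the optimal value is bounded.

**Proposition 4.** *Let $g$ be the maximum of a finite family of affine functions that have absolute value at most $V$ on a simplex $T$. Suppose that $0\le g\le M$ on $T$, where $M>0$, and that an oracle returns, for any $\theta\in T$, a member $\ell$ of the family with $\ell(\theta)\ge\alpha g(\theta)$. Let $0<\xi\le1/2$. Then*

$$
\mathcal O\Big(\xi^{-K/2}\log^{K+1}\frac{V+M}{\xi M}\Big)
$$

*oracle calls suffice to find members whose maximum is at least $\alpha g-\mathcal O(\xi M)$ on all of $T$. The remaining work is polynomial in $1/\xi$ and in the encoding lengths of $T$, $V$, $M$, $\xi$, and the returned functions.*

**Proof.** We first reduce the problem to boxes. By symmetry, it suffices to treat the points whose barycentric coordinates $\beta_0,\dots,\beta_K$ satisfy $\beta_0\ge1/(K+1)$. We use $\beta_1,\dots,\beta_K$ as coordinates and put

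$$
\eta:=\frac1{8(K+1)},\qquad \omega:=\min\Big\{\frac\eta K,\ \frac{\xi M}{V+M}\Big\}.
$$

Raising every coordinate below $\omega$ to $\omega$ changes each member of the family by at most $2K\omega V=\mathcal O(\xi M)$. Afterwards, $\beta_1+\dots+\beta_K\le1-7\eta$.

The resulting points are covered by the products of intervals $[\omega(1+\eta)^j,\omega(1+\eta)^{j+1}]$, $j\ge0$, whose lower corners have coordinate sum at most $1-7\eta$. There are $\mathcal O(\log^K(1/\omega))$ such boxes. Each stays in $T$ when doubled about its center, since its coordinates stay positive and $(1+3\eta/2)(1-7\eta)<1$.

Fix one box. After an affine change of coordinates and division by $M$, the box is $Q=[-1,1]^K$, and $0\le g\le1$ on $2Q$. Any member that is nonnegative at a point of $Q$ has a gradient of Euclidean norm at most 1, because it is at most 1 on the unit ball around that point. This applies to the oracle's answers and to the maximizing members at points of $Q$.

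Take a grid of spacing $\Theta(\sqrt\xi)$ in $2Q$. For each of its $\mathcal O(\xi^{-K/2})$ points $u$, let

$$
\mu_u:=\min_{y\in Q}\Big(\alpha g(y)+\tfrac12\|y-u\|^2\Big),
$$

and run the following procedure, which does not need to know $\mu_u$.

Start with a grid $\Gamma$ of spacing $\Theta(\xi)$ in $Q$. While $\Gamma\ne\emptyset$, compute a *centerpoint* $z\in\operatorname{conv}\Gamma$, that is, a point such that every closed halfspace containing $z$ contains at least $|\Gamma|/(K+1)$ points of $\Gamma$. Such a point exists [17, Section 1.4], and in fixed dimension it can be found in polynomial time by linear programming. Call the oracle at $z$ to obtain $\ell$, and put

$$
\psi(y):=\ell(y)+\tfrac12\|y-u\|^2.
$$

Then $\psi(z)\ge\mu_u$. Delete from $\Gamma$ all points $y$ with $\psi(y)\ge\psi(z)$.

Since $\psi$ is convex, this last inequality holds on a closed halfspace containing $z$. Hence, $\Gamma$ is empty after $\mathcal O(\log(1/\xi))$ calls. Let $\bar g$ be the maximum of all members found. As the functions $\psi$ are $\mathcal O(1)$-Lipschitz on $Q$, we obtain

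$$
\bar g(y)+\tfrac12\|y-u\|^2\ge\mu_u-\mathcal O(\xi)\qquad\text{for all }y\in Q\text{ and all }u. \tag{1}
$$

Now fix $y\in Q$ and a subgradient $v$ of $\alpha g$ at $y$ with $\|v\|\le1$. Since $y+v\in2Q$, some grid point $u$ satisfies $\|y+v-u\|^2=\mathcal O(\xi)$. For every $y+w\in Q$,

$$
\begin{aligned}
\alpha g(y+w)+\tfrac12\|y+w-u\|^2
&\ge\alpha g(y)+\tfrac12\|y-u\|^2+(y+v-u)^{\mathsf T}w+\tfrac12\|w\|^2\\
&\ge\alpha g(y)+\tfrac12\|y-u\|^2-\tfrac12\|y+v-u\|^2 .
\end{aligned}
$$

Thus, $\mu_u\ge\alpha g(y)+\frac12\|y-u\|^2-\mathcal O(\xi)$, and (1) gives $\bar g(y)\ge\alpha g(y)-\mathcal O(\xi)$. Summing the calls over all points $u$ and all boxes completes the proof. □

We now combine the three ingredients. Choose the constant $r$ so large that $\sigma:=r/(c\log r)$ satisfies

$$
\sigma\ge2\qquad\text{and}\qquad c\,r^k\log r\le\sigma^{k+\gamma}.
$$

Put $\delta:=1/((K+1)!\,(2nC)^K)$. Steps I and II below are performed for each of the $\mathcal O(L)$ powers of two $\tau$ in $(\delta,2nC]$, and Step III collects the results.

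**I.** We cover the sublevel set $U:=\{\theta\in\Delta:f(\theta)<\tau\}$ by simplices on which $f$ is not much larger than $\tau$. For this purpose, we build a tree whose nodes are pairs $(T,A)$ of a simplex and a set of items. The root is $(\Delta,\{1,\dots,n\})$, and the nodes with $A=\emptyset$ are the leaves.

At an inner node $(T,A)$, we compute thresholds $t$ for $A$ by Algorithm 1. We then apply Proposition 3 to $T$ and the functions $h_i:=p_i-\tau t_i$, $i\in A$. Each resulting simplex $T'$ yields a child $(T',A')$, where $A'$ consists of those $i\in A$ for which $h_i$ is positive somewhere on $T'$. We say that the items of $A\setminus A'$ are *settled* at this child.

If $\theta\in U\cap T$, then Proposition 2(b) with $y=p(\theta)/\tau$ shows that at most $|A|/r$ of the $h_i$ are positive at $\theta$. Hence, the children cover $U\cap T$ up to measure zero, and by induction the leaves cover $U$ up to measure zero. The uncovered part of $U$ is relatively open in $\Delta$, so it is empty.

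At depth $j$, there are at most $\sigma^{(k+\gamma)j}$ nodes, each with $|A|\le n\sigma^{-j}$. The depth is therefore at most $1+\log_\sigma n$. Using $k\ge1$, we get

$$
\sum_{(T,A)}(1+|A|)=\mathcal O(n^{k+\gamma}). \tag{2}
$$

Consider a leaf with simplex $T$. Every item $i$ is settled exactly once on the path to this leaf. Let $\bar t_i$ be the threshold used at that step. The vector $\bar t$ is bounded by the sum of the $\mathcal O(\log n)$ threshold vectors on the path. By Proposition 2(a),

$$
p(\theta)\le\tau\bar t\quad\text{for all }\theta\in T,
\qquad \mathrm{OPT}(\bar t)\le R, \tag{3}
$$

where $1\le R=\mathcal O(\log^3n)$. In particular, $0\le f\le R\tau$ on $T$.

**II.** On the simplex of each leaf, we apply Proposition 4 to the profit functions of the feasible solutions, with ALG as the oracle. We take $V=nC$, $M=R\tau$, and a sufficiently small $\xi=\Theta(\epsilon/R)$. This requires $\mathcal O((R/\epsilon)^{K/2}L^{K+1})$ calls per leaf. Any set $S$ containing the solutions found satisfies

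$$
f_S(\theta)\ge\alpha f(\theta)-\epsilon\tau/2\qquad\text{whenever }f(\theta)<\tau. \tag{4}
$$

**III.** We output the set $S$ consisting of the empty solution and the solutions found in Step II for all values of $\tau$. If $f(\theta)\ge\delta$, then one of these values satisfies $f(\theta)<\tau\le2f(\theta)$. By (4), $f_S(\theta)\ge(\alpha-\epsilon)f(\theta)$.

It remains to extend this inequality to points where $f$ is smaller than $\delta$. As in [9], it suffices to check vertices. For $x\in S$, consider the polytope of all $\theta\in\Delta$ at which $x$ is a best solution in $S$. Each vertex $v$ of this polytope is determined by $\sum_jv_j=1$ and $K$ homogeneous equations with integer coefficients of absolute value at most $2nC$. By Cramer's rule, its coordinates have a common denominator of at most $1/\delta$. Hence, $f(v)=0$ or $f(v)\ge\delta$. In both cases, the concave function

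$$
\theta\mapsto p(\theta)^{\mathsf T}x-(\alpha-\epsilon)f(\theta)
$$

is nonnegative at $v$. It is therefore nonnegative on the whole polytope. Since these polytopes cover $\Delta$, the set $S$ is an $(\alpha-\epsilon)$-approximation set.

By (2), all executions of Step I together make $\mathcal O(n^{k+\gamma}L\log n)$ calls to ALG, and those of Step II make $\mathcal O(n^{k+\gamma}(R/\epsilon)^{K/2}L^{K+2})$ calls.

For the running time, we must also bound the encoding lengths. Each vertex of a child solves a linear system of constant size, formed from facets of the parent and functions $h_i$. Thus, encoding lengths grow along each edge of the tree by a factor that depends only on $K$. We choose $r$ large enough that this factor is at most $\sigma^\gamma$. All vertices then have encoding length $\mathcal O(n^\gamma L)$. Preparing a call and computing the profit function of its answer take $\mathcal O(n)$ arithmetic operations.

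The time spent outside ALG is therefore $n^{k+1+\mathcal O(\gamma)}(L/\epsilon)^{\mathcal O(1)}$, where the constants in the exponents depend only on $K$. Starting with a smaller $\gamma$ absorbs the constant in $\mathcal O(\gamma)$ and the powers of $R$. This proves our main result.

**Theorem 5.** *Fix $K\ge2$, $\gamma>0$, and $\alpha_0>0$. Suppose that a 0–1 packing problem has an $\alpha$-approximation algorithm with $\alpha\ge\alpha_0$, and let $0<\epsilon<\alpha$. For every $K$-parametric instance with integer coefficients of absolute value at most $C$, an $(\alpha-\epsilon)$-approximation set can be computed with*

$$
\mathcal O\big(n^{\lfloor K/2\rfloor+\gamma}\,\epsilon^{-K/2}\,L^{K+2}\big)
$$

*calls to this algorithm and $n^{\lfloor K/2\rfloor+1+\gamma}(L/\epsilon)^{\mathcal O(1)}$ additional time, where $L=\log(nC/\epsilon)$. The bound on the number of calls also bounds the size of the set.*

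In particular, every PTAS or FPTAS for a packing problem yields a parametric one for fixed $K$. Taking exhaustive search for ALG shows that $(1-\epsilon)$-approximation sets of this size exist for all packing problems, including those that are hard to approximate.

## 3. Obtaining a fast FPTAS for the knapsack problem

Theorem 5 spends at least linear time on each solution. For the knapsack problem, we avoid this by summarizing every item at the node where it is settled, so that all descendants share the summary. In this section, $L:=\log(nBC/\epsilon)$, and we assume that $w_i\le B$ for all $i$.

First, we replace Algorithm 1 by the formula

$$
t_i:=\max\{2w_i/B,\ r/|A|\}\quad\text{for }i\in A,
$$

with $t_i:=0$ otherwise. Then $\mathrm{OPT}(t)\le2+r$. To verify Proposition 2(b), let $\mathrm{OPT}(y)\le1$ and $I:=\{i\in A:y_i>t_i\}$. If $I$ were infeasible, it would contain a feasible subset of weight at least $B/2$, and this subset would have profit greater than 1. Hence, $I$ is feasible, which gives $|I|\,r/|A|\le1$. Step I now takes $\mathcal O(|A|)$ operations per inner node, and (2) and (3) remain valid.

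Next, we round the profits. Let $\xi=\Theta(\epsilon/R)$ be sufficiently small. Suppose that item $i$ is settled at a node whose simplex $T'$ has vertices $v_0,\dots,v_K$. Round each value $p_i(v_j)$ down to the nearest element of

$$
\{0\}\cup\{\pm(\xi\tau/n)(1+\xi)^e:\ e=0,1,2,\dots\},
$$

and let $\tilde p_i$ be the affine function that takes the rounded values at the vertices. Then $\tilde p_i\le p_i$ on $T'$, and the error at $v_j$ is at most $\xi\tau/n+\xi|p_i(v_j)|$.

This error can be large where $p_i$ is very negative, but it is small wherever the item is useful. Indeed, let $\theta=\sum_j\beta_jv_j$ be a point of $T'$ with $p_i(\theta)\ge0$. Since $p_i\le\tau t_i$ on $T'$,

$$
\sum_j\beta_j|p_i(v_j)|=2\sum_j\beta_j\max\{p_i(v_j),0\}-p_i(\theta)\le2\tau t_i .
$$

Hence, $p_i(\theta)-\tilde p_i(\theta)\le\xi\tau(1/n+2t_i)$. An optimal packing contains no item of negative profit. By (3), the optimal value function $\tilde f$ for the rounded profits therefore satisfies

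$$
f-(1+2R)\xi\tau\le\tilde f\le f \tag{5}
$$

on the simplex of each leaf.

Following the usual grouping technique for knapsack problems [18], we collect the items that are settled at the same node and have the same function $\tilde p_i$ in one list. We sort each list by nondecreasing weight and store the prefix sums of the weights and of the original coefficients. A node has $\mathcal O((L/\xi)^{K+1})$ lists. The lists on the path to a leaf partition the set of all items, and their number is $(L/\epsilon)^{\mathcal O(1)}$.

At any point of the leaf's simplex, the rounded instance has an optimal packing that consists of a prefix of each list with positive profit. Allowing only the prefix lengths $0$ and $\lceil(1+\xi)^e\rceil$, $e\ge0$, loses at most a factor $1+\xi$. What remains is a multiple-choice knapsack problem with $(L/\epsilon)^{\mathcal O(1)}$ options, and this problem has an FPTAS [1,18]. We thus obtain a $(1-2\xi)$-approximation oracle for the rounded instance, whose running time is polynomial in $L/\epsilon$ and the encoding lengths. It returns a packing as a collection of prefixes, together with its rounded profit function.

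We use this oracle in Proposition 4 with $g=\tilde f$, $V=4nC$, and $M=R\tau$. The true profit of a packing is at least its rounded profit. By (5), the packings found satisfy $f_S\ge f-\mathcal O(\xi R\tau)$ on the leaf's simplex. This gives (4) with $\alpha=1$, and Step III applies unchanged. Summing the work by (2) and decreasing $\gamma$ as before yields:

**Theorem 6.** *Fix $K\ge2$ and $\gamma>0$. The $K$-parametric 0–1 knapsack problem with integer coefficients of arbitrary sign has a parametric FPTAS with running time*

$$
n^{\lfloor K/2\rfloor+\gamma}\Big(\frac{\log(nBC)}{\epsilon}\Big)^{\mathcal O(1)} .
$$

*Each packing is output as a union of prefixes of shared lists, together with its exact profit function.*

Any single packing can be expanded into a 0–1 vector with $\mathcal O(n)$ operations.

## 4. Lower bounds

The following bounds concern the size of approximation sets, so they need no assumption from complexity theory. We keep $K\ge2$ fixed and $k=\lfloor K/2\rfloor$. Two parameters suffice to single out one item among many, and the first construction does this for $k$ pairs of parameters independently.

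**Proposition 7.** *For infinitely many $n$, there is a $K$-parametric knapsack instance with unit weights and $C\le n^2$ in which every $\rho$-approximation set, $0<\rho\le1$, has size $\Omega(n^{\lceil\rho k\rceil})$. For $\rho>1-1/k$, this is $\Omega(n^{\lfloor K/2\rfloor})$.*

**Proof.** Let $m\ge2$. Take $n=km$ items $(s,j)$ with $1\le s\le k$ and $1\le j\le m$, capacity $k$, and profits

$$
p_{s,j}(\lambda)=1-j^2+2j\lambda_{2s-1}-\lambda_{2s}.
$$

Given a tuple $(j_1,\dots,j_k)$, set $\lambda_{2s-1}=j_s$ and $\lambda_{2s}=j_s^2$. Then $p_{s,j}=1-(j-j_s)^2$, and the optimal value is $k$. A $\rho$-approximate packing must contain at least $e:=\lceil\rho k\rceil$ of the items $(s,j_s)$. A packing has at most $k$ items, so it does this for at most $\binom ke m^{k-e}$ of the $m^k$ tuples. □

Next, we show that the factors $n^k$ and $\epsilon^{-K/2}$ in Theorem 5 can be needed together.

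**Proposition 8.** *For all $m\ge1$ and $0<\epsilon<1/(16(K+1))$, there is a $K$-parametric packing instance with $n=\Theta(m\log(1/\epsilon))$ and $C=\mathcal O(m^2/\epsilon^2)$ in which every $(1-\epsilon)$-approximation set has size $\Omega(m^{\lfloor K/2\rfloor}\epsilon^{-K/2})$.*

**Proof.** Let $Z$ be the smallest power of two with $Z\ge(K+1)/\epsilon$, and let $M:=(K+1)Z+1$. We define affine functions with colors $0,\dots,K$. The constant function 1 has color 0. For $1\le s\le k$ and $1\le j\le2m$, the function

$$
g_{s,j}(\lambda)=j\lambda_{2s-1}-\lambda_{2s}-Mj^2
$$

has color $2s-1$ if $j$ is odd and color $2s$ if $j$ is even. If $K$ is odd, the function $\lambda_K$ has color $K$.

For each of these functions $g$ and each $u\in\{1,2,4,\dots,Z\}$, create an item with size $u$, profit $u\cdot g$, and the color of $g$. For a set $x$ of items, let $z(x)\in\mathbb Z^{K+1}$ list the total size in each color. We declare $x$ feasible if $\|z(x)\|\le Z$ in the Euclidean norm. This defines a packing problem.

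Fix odd indices $j_1,\dots,j_k$ and a vector $y=(y_0,\dots,y_K)\in\{1\}\times[1/2,1]^K$. Choose $\lambda$ such that $g_{s,j_s}=y_{2s-1}$ and $g_{s,j_s+1}=y_{2s}$ for all $s$, and such that $\lambda_K=y_K$ if $K$ is odd. Call these functions and the constant function *active*. There is exactly one active function of each color.

The second differences of $j\mapsto g_{s,j}(\lambda)$ equal $-2M$, so every inactive function has value at most $2-2M=-2(K+1)Z$. The active items of a feasible solution contribute at most $Z\|y\|\le(K+1)Z$. Hence, a solution of positive profit contains only active items.

Rounding down the coordinates of $Zy/\|y\|$ gives a feasible solution of profit at least $Z\|y\|-(K+1)\ge(1-\epsilon)Z\|y\|$. Every $(1-\epsilon)$-approximate solution $x$ thus satisfies $y^{\mathsf T}z(x)\ge(1-2\epsilon)Z\|y\|$, which implies

$$
\Big\|\frac{z(x)}Z-\frac y{\|y\|}\Big\|\le2\sqrt\epsilon .
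$$

All coordinates of $y/\|y\|$ are at least $1/(2\sqrt{K+1})>2\sqrt\epsilon$. Therefore, $x$ contains an item of every color, and so it determines $(j_1,\dots,j_k)$.

For each of the $m^k$ tuples, the vectors $y/\|y\|$ fill a fixed part of the $K$-dimensional unit sphere that has positive measure. Covering this part requires $\Omega(\epsilon^{-K/2})$ balls of radius $2\sqrt\epsilon$, and each solution supplies only one such ball. □

When $C$ and $1/\epsilon$ are polynomially bounded in $n$, we have $L=\mathcal O(\log n)$. Proposition 8 then matches Theorem 5 up to a factor $n^{o(1)}$. The last construction shows that some restriction on $C$ is necessary for $K\ge3$.

**Proposition 9.** *For infinitely many $n$, there is a $K$-parametric knapsack instance with $C=2^{\mathcal O(n)}$ in which every $(1-2^{-K-1})$-approximation set has size $\Omega(n^{K-1})$.*

**Proof.** Let $M:=2^{K+1}$ and $m\ge K$. Take $n=Km$ items $(s,j)$ with $1\le s\le K$ and $1\le j\le m$, and set

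$$
p_{s,j}=2^s(1-M^j\lambda_s),\qquad w_{s,j}=(2^sK+1)Mm-j,\qquad B=(M-1)KMm-m .
$$

For a packing with $N$ items, let $E$ and $H$ denote the sums of $2^s$ and of $j$ over its items. Its weight is $(KE+N)Mm-H$, and $H\le Nm$. Since $E$ is even, feasibility implies $E\le M-2$.

Fix positive integers $j_1,\dots,j_K$ with sum $m$, and set $\lambda_s=M^{-j_s-1}$. The packing $\{(s,j_s):1\le s\le K\}$ is feasible and has profit $(M-2)(1-1/M)>M-3$. Thus, a $(1-1/M)$-approximate packing has profit greater than $M-4$. Item $(s,j)$ has profit at most $2^s$, and at most 0 if $j>j_s$. Such a packing therefore has $E=M-2$ and uses only items with $j\le j_s$.

Its feasibility now reads $(N-K)Mm\le H-m$. As $H\le Nm<Mm$, we get $N\le K$. The binary expansion of $M-2$ has $K$ ones, so the packing contains exactly one item for each $s$. It follows that $H\ge m$, which forces this item to be $(s,j_s)$. Each of the $\binom{m-1}{K-1}$ tuples thus needs its own packing. □

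We have not determined the optimal exponent of $n$ for coefficients of unrestricted size, nor whether the product bound of Proposition 8 holds for the knapsack problem itself.

## 5. Relation to the multicriteria problem

Giudici et al. [3] pass from approximate Pareto curves to parametric approximations, and they point out that this step needs nonnegative coefficients. With arbitrary signs, there is still a connection in the opposite direction, provided that domination is replaced by inclusion of convex hulls.

Let each item have a profit vector $v_i\in\{-C,\dots,C\}^d$, and write $v(x):=\sum_ix_iv_i$. The polytope $Y:=\operatorname{conv}v(X)$ contains the origin, possibly on its boundary. We apply Section 2 with $K=d-1$ to each of the $2^d$ orthants of weight vectors. This gives a set $S$ such that the support function of $\operatorname{conv}v(S)$ is at least $\alpha-\epsilon$ times that of $Y$ in every direction. Since such an inequality between support functions is equivalent to an inclusion, we obtain:

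**Corollary 10.** *Fix $d\ge3$ and $\gamma>0$. For a 0–1 packing problem with $d$ integer profit criteria of arbitrary sign, and with ALG, $\alpha$, $\epsilon$, and $L$ as in Section 2,*

$$
\mathcal O\big(n^{\lfloor(d-1)/2\rfloor+\gamma}\,\epsilon^{-(d-1)/2}\,L^{d+1}\big)
$$

*calls to ALG suffice to compute a set $S\subseteq X$ of at most this size with*

$$
(\alpha-\epsilon)\,Y\subseteq\operatorname{conv}v(S)\subseteq Y .
$$

Consequently, the same set $S$ contains an $(\alpha-\epsilon)$-approximate maximizer of $\varphi(v(x))$ for every convex and positively homogeneous function $\varphi:\mathbb R^d\to\mathbb R$.

## References

[1] H. Kellerer, U. Pferschy, D. Pisinger, Knapsack Problems, Springer, 2004.

[2] P.J. Carstensen, Complexity of some parametric integer and network programming problems, Math. Program. 26 (1983) 64–75.

[3] A. Giudici, P. Halffmann, S. Ruzika, C. Thielen, Approximation schemes for the parametric knapsack problem, Inf. Process. Lett. 120 (2017) 11–15.

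[4] M. Holzhauser, S.O. Krumke, An FPTAS for the parametric knapsack problem, Inf. Process. Lett. 126 (2017) 43–47.

[5] C. Bazgan, A. Herzel, S. Ruzika, C. Thielen, D. Vanderpooten, An approximation algorithm for a general class of parametric optimization problems, J. Comb. Optim. 43 (2022) 1328–1358.

[6] S. Helfrich, A. Herzel, S. Ruzika, C. Thielen, An approximation algorithm for a general class of multi-parametric optimization problems, J. Comb. Optim. 44 (2022) 1459–1494.

[7] I. Diakonikolas, M. Yannakakis, Succinct approximate convex Pareto curves, in: Proceedings of the 19th ACM-SIAM Symposium on Discrete Algorithms, SODA, 2008, pp. 74–83.

[8] L. Nemesch, S. Ruzika, C. Thielen, A. Wittmann, A survey of exact and approximation algorithms for linear-parametric optimization problems, arXiv:2501.11544, 2025.

[9] L. Nemesch, S. Ruzika, C. Thielen, A. Wittmann, An adaptive algorithm for the approximation of general linear-parametric optimization problems, arXiv:2606.17552, 2026.

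[10] K.L. Clarkson, A randomized algorithm for closest-point queries, SIAM J. Comput. 17 (1988) 830–847.

[11] J. Matoušek, Reporting points in halfspaces, Comput. Geom. 2 (1992) 169–186.

[12] P. McMullen, The maximum numbers of faces of a convex polytope, Mathematika 17 (1970) 179–184.

[13] R.M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974) 227–236.

[14] E.M. Bronshteyn, L.D. Ivanov, The approximation of convex sets by polyhedra, Sib. Math. J. 16 (1975) 852–853.

[15] A.A. Benczúr, D.R. Karger, Approximating $s$–$t$ minimum cuts in $\tilde O(n^2)$ time, in: Proceedings of the 28th ACM Symposium on Theory of Computing, STOC, 1996, pp. 47–55.

[16] J. Matoušek, Approximations and optimal geometric divide-and-conquer, J. Comput. Syst. Sci. 50 (1995) 203–208.

[17] J. Matoušek, Lectures on Discrete Geometry, Springer, 2002.

[18] E.L. Lawler, Fast approximation algorithms for knapsack problems, Math. Oper. Res. 4 (1979) 339–356.
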